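# The Minimax Regret Against the Greedy Random Forest: Squared Gaps and a Cube-Root Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Féraud, Allesiardo, Urvoy and Clérot proposed to assess a contextual bandit player against a forest of greedy trees grown from the true distribution. We determine the minimax regret against this reference. For $K$ actions, $L$ trees of depth $D\ge2$, gap $\Delta$ and horizon $T$, it is

$$\min\Big\{T,\ \sqrt{2^DLKT},\ \big(LK^2T/\Delta^2\big)^{1/3},\ K/\Delta^2\Big\}$$

up to one logarithmic factor, under mild conditions on the parameters. The lower bound holds even when the forest is the best of all policies. For long horizons the regret is $\Theta(K\log T/\Delta^2)$, so the usual dependence on $1/\Delta$, which a decision stump enjoys, is lost at depth two. For intermediate horizons the regret grows as $T^{1/3}$, and both explore-then-commit and a search over all forests are polynomially suboptimal. Finally, at fixed depth, a polynomial-time player cannot in general avoid the squared gap unless sparse noisy parities are easy to detect.

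## 1 Introduction

A system that selects advertisements or recommendations observes the outcome of its own choice only, and it pays for every poor choice made while learning. In the multi-armed bandit problem, this cost is much smaller than the duration of learning. If the best of $K$ actions leads by $\Delta$, finding it takes about $K/\Delta^2$ rounds, but the regret is only $O(K\log T/\Delta)$ [4]. The actions that are hard to rule out are also cheap to play.

For problems with contexts, Féraud et al. [10] introduced BANDIT FOREST, which plays the actions in turn until it has identified a forest of greedy trees. Their sample complexity bound gives a regret of $\tilde O(2^DK/\Delta^2)$. Their lower bounds concern identification, and a player need not identify the forest to earn as much as it does. We ask how small the regret can be made. We first recall their setting.

At each round $t\le T$, a pair $(x_t,y_t)\in\{-1,1\}^M\times[0,1]^K$ is drawn independently from an unknown distribution. The player sees $x_t$, chooses an action $k_t$ and observes $y_{t,k_t}$. For a set $C$ of contexts, let $w_k(C)=\mathbb E[y_k\mathbf 1_{x\in C}]$. The *score* of the variable $i$ at $C$ is

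$$\max_k w_k(C\cap\{x_i=-1\})+\max_k w_k(C\cap\{x_i=1\}).$$

A *design* specifies, for each of $L$ trees and each path of length less than $D$, a nonempty set of available variables not yet on the path. It is the outcome of the randomization of the forest, and the player knows it. A *greedy tree* splits each node of depth less than $D$ on the available variable of highest score. It labels each leaf $C$ with $\arg\max_kw_k(C)$. The *greedy forest* $\pi^*$, called the optimal random forest in [10], plays the action with the most votes, breaking ties by a fixed rule. The regret is

$$R(T)=T\,\mathbb E[y_{\pi^*(x)}]-\mathbb E\sum_{t\le T}y_{t,k_t}.$$

A distribution has *gap $\Delta$* if, in every greedy tree, the best available score at each inner node and the best $w_k$ at each leaf lead by at least $\Delta$. This is the condition $\min(\Delta_1,\Delta_2)\ge\Delta$ in the notation of [10, Theorem 3]. Each leaf then has probability at least $\Delta$, so $2^D\Delta\le1$. We study

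$$R^*=\max_{\text{design}}\ \inf_{\text{player}}\ \sup_{\text{gap }\Delta}R(T).$$

## 2 Our contribution

Throughout the paper,

$$\Phi=\min\Big\{T,\ \sqrt{2^DLKT},\ \Big(\frac{LK^2T}{\Delta^2}\Big)^{1/3},\ \frac K{\Delta^2}\Big\},\qquad \Lambda=\log\frac{KMLT}{\Delta}.$$

We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. We prove that $\Phi\lesssim R^*\lesssim\Phi\Lambda$ for every $T$ and $L$, provided that

$$D\ge2,\qquad K\ge16,\qquad M\ge KDL,\qquad \Delta\le2^{-D-7}.\tag{1}$$

The last condition is necessary up to its constant. For a single tree, the lower bound holds with all variables available at every node. Table 1 gives the resulting regimes.

**Table 1.** Minimax regret against one greedy tree, up to the factor $\Lambda$.

| Horizon | Regret |
|---|---|
| $T\le 2^DK$ | $T$ |
| $2^DK\le T\le K/(8^D\Delta^4)$ | $\sqrt{2^DKT}$ |
| $K/(8^D\Delta^4)\le T\le K/\Delta^4$ | $(K^2T/\Delta^2)^{1/3}$ |
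| $T\ge K/\Delta^4$ | $K/\Delta^2$ |

In comparison with the standard approaches, the third regime is a polynomial improvement. Take $L=1$, $2^D\asymp1/\Delta$ and $T=K/\Delta^3$. The bound of [10] is then trivial. The bounds for uniform exploration followed by commitment, and for EXP4 [5] over all trees, are both about $K/\Delta^2$. The minimax regret is about $K/\Delta^{5/3}$. In the other direction, when $L\ge\Delta^{-2}$ we have $\Phi=\min\{T,K/\Delta^2\}$, and explore-then-commit is optimal up to $\Lambda$ at every horizon.

Later work on trees in bandits is mostly empirical [9, 13] or bounds the Bayesian regret under a tree prior [8]. We know of no earlier regret lower bound against the greedy forest in terms of its gap. A $T^{1/3}$ upper bound appears in [6] for a particular algorithm under a different noise condition.

The closest work in spirit is that of Tajdini, Jain and Jamieson [14] on submodular bandits. They combine greedy steps with an exhaustive search, and their gap-free bounds lie between $\sqrt T$ and $T^{2/3}$. Their player fixes the first greedy choices and searches over the last ones. Ours does the opposite.

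We also use several established ideas. Informative but costly actions drive the lower bounds of [3, 11, 14]. Independent bandit problems are placed in disjoint sets of contexts in [2]. Parities are used to hide variables from greedy trees in [7], and nested parities form the staircase functions of [1]. The new step is to make each tree of a forest conceal many independent decisions, while every node keeps its gap and the vote remains optimal.

## 3 The greedy tree

### 3.1 A toy problem

Let $u_1,v_1,u_2,v_2$ be independent uniform signs, and let $D=2$. For $j\in\{1,2\}$ and $\sigma=\pm1$ there are two actions:

- a *probe*, with mean $\frac12+\sigma\gamma_ju_j$;
- a *bet*, with mean $(\frac34+\eta_j)\mathbf 1\{\sigma=u_jv_j\}$.

**Table 2.** Two distributions with gap $\Delta$.

| | $\gamma_1$ | $\eta_1$ | $\gamma_2$ | $\eta_2$ | Greedy splits |
|---|---|---|---|---|---|
| First | $\Delta$ | $\Delta^2$ | $0$ | $0$ | $u_1$, then $v_1$ |
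| Second | $\Delta$ | $\Delta^2$ | $2\Delta$ | $2\Delta^2$ | $u_2$, then $v_2$ |

Given one variable, a bet is worth about $3/8$, so the probes decide the root. Given the two right variables, a bet is worth about $3/4$, so the leaves play bets. A player facing the first distribution can exclude the second in two ways. It can play about $\Delta^{-2}$ probes at constant cost each, or about $\Delta^{-4}$ bets at cost $\Delta^2$ each. Both cost $\Delta^{-2}$.

Now place independent copies of this problem, with about $K$ values of $j$, below $N$ nodes of probability $1/N$. The conditional gap becomes $N\Delta$, so probing costs about $NK/(N\Delta)^2=K/(N\Delta^2)$. For the worst choice of the $\eta_j$, learning from bets costs about $\sqrt{NKT}$. The value of $N$ that equalizes these costs gives $(K^2T/\Delta^2)^{1/3}$. The rest of the paper turns this calculation into a proof and extends it to forests.

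### 3.2 Tree selection

Scores at nodes of small probability have small variance. A short exploration therefore settles the bottom of a tree before it settles the top. The following player takes advantage of this.

**Algorithm 1: FROZEN FOREST**, with parameter $\tau\in[\Delta,1]$.

1. Play uniformly at random for $t_0=\lceil210K\tau\Lambda/\Delta^2\rceil$ rounds.
2. Let $\hat w_k(C)=\frac K{t_0}\sum_{t\le t_0}y_{t,k_t}\mathbf 1\{k_t=k,\ x_t\in C\}$. Call $C$ *heavy* if it contains more than $\tau t_0$ of the observed contexts.
3. Let $\Pi$ be the set of forests that respect the design and are greedy for $\hat w$ at every node or leaf that is not heavy, with ties broken by index. Heavy nodes and leaves are unrestricted.
4. Run EXP4 on $\Pi$ for the remaining rounds.

**Lemma 1.** *We always have $\log|\Pi|\le L(D+1)\log(KM)/\tau$, and $|\Pi|=1$ if $\tau=1$. If the distribution has gap $\Delta$, then $\pi^*\in\Pi$ with probability at least $1-1/T$.*

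### 3.3 A hidden split

We now build the hard distributions, assuming (1). Fix a level $q\in\{1,\dots,D-1\}$, an integer $n\ge1$ and a bonus $\eta\in(0,1/8]$. Set

$$m=\Big\lfloor\frac{K-4}6\Big\rfloor,\qquad N=2^{\max(q-2,0)},\qquad\alpha_d=3\cdot2^d\Delta,\qquad\lambda=16\alpha_q.$$

Then $m\ge\max(2,K/11)$, $\alpha_{D-1}\le3/256$ and $\lambda\le\min(3/16,\,192N\Delta)$. The integers $1,\dots,2m$ are called *options*. The trees are partitioned into *teams*, and the teams $1,\dots,n$ are called *active*.

**State.** Each round draws independent uniform signs

- $z_d$, for $1\le d<D$ with $d\ne q$;
- $u_{g,j}$, for each team $g$ and option $j$;
- $\xi_j$, for each option $j$.

It also draws an independent uniform pair $(\rho,\iota)\in\{1,\dots,n\}\times\{1,\dots,6\}$. Each tree $\ell$ has a sign $f_\ell$, which is a function of $(\rho,\iota)$ with $\mathbb P(f_\ell=1)\ge5/6$. The *block* $c=(z_1,\dots,z_{q-2})$ takes $N$ values; it is empty if $q\le2$.

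**Variables.** For a tree $\ell$ in team $g$ and an option $j$, consider the list of $D$ signs

$$z_1,\ \dots,\ z_{q-1},\ u_{g,j},\ z_{q+1},\ \dots,\ z_{D-1},\ \xi_jf_\ell.\tag{2}$$

The variable $x_{\ell,j,d}$ is the product of its first $d$ entries, for $1\le d\le D$. For $d<q$ this product does not depend on $(\ell,j)$, and we include it only once. We pad the context to length $M$ with independent uniform signs, which we count as part of the state. Tree $\ell$ may use all variables $x_{\ell,j,d}$ and all padding variables.

**Rewards.** An *assignment* $\theta$ gives an option $\theta(c,g)$ to each team in each block. For $j\le m$, let

$$S_j=\sum_{g:\ \theta(c,g)\in\{j,\,j+m\}}u_{g,\theta(c,g)}.$$

Given the state, the rewards are Bernoulli with the means of Table 3. Any further action has reward zero.

**Table 3.** The $6m+4$ actions, where $\sigma=\pm1$.

| Action | Mean given the state |
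|---|---|
| guide $(p,\sigma)$, $p\in\{0,1\}$ | $\frac12+\sigma\sum\alpha_dz_d$, over $d\equiv p \pmod 2$, $1\le d<D$, $d\neq q$ |
| probe $(j,\sigma)$, $j\le m$ | $\frac12+\frac\sigma{16}\sin(\lambda S_j)$ |
| bet $(j,\sigma)$, $j\le2m$ | $\mathbf 1\{\sigma=\xi_j\}\big(\frac34+\eta\mathbf 1\{j=\theta(c,\rho)\}\big)$ |

Guides and probes have means in $[7/16,9/16]$. The guides provide the gap at the levels other than $q$ and $D$. The sine lets one bounded probe carry the signals of many teams.

**Lemma 2.** *Suppose that every $S_j$ has at most $1/(3\lambda^2)$ terms. Then the distribution has gap $\Delta$. A greedy tree $\ell$ in team $g$ votes for the bet $(j,\xi_jf_\ell)$, where $j=\theta(c,g)$.*

## 4 The random forest

### 4.1 Controlling the vote

We want the active team $\rho$ to decide the vote, so that the player has $Nn$ options to learn. The other teams must cancel out, although their options are hidden too.

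If $n=1$, all trees form one team, $f_\ell=1$, and an assignment is *admissible* if its values are at most $m$. If $2\le n\le L/60$, we proceed as follows.

- Each active team has 12 trees. The active teams are divided into $G=\big\lceil n/\lceil m/2\rceil\big\rceil$ groups of at most $\lceil m/2\rceil$ teams.
- If $G\ge2$, each group also receives $m$ *filler* teams of 12 trees, indexed by $j\le m$. In this case $G\le4n/m$, so at most $60n$ trees have been used.
- The remaining trees are divided as evenly as possible into $m$ *spare* teams, possibly empty, indexed by $j\le m$.
- Each active or filler team consists of six numbered pairs of trees. In every such team except the active team $\rho$, the two trees of pair $\iota$ have $f_\ell=-1$. All other trees have $f_\ell=1$.

An assignment is *admissible* if three conditions hold in every block:

1. The active teams of each group have distinct options in $\{1,\dots,m\}$.
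2. Filler $j$ has option $j+m$ if an active team of its group has option $j$. Otherwise it has option $j$.
3. Spare team $j$ has option $j$.

Neither the design nor the law of the state depends on the assignment.

**Lemma 3.** *Suppose that $9n\lambda^2\le1$. Every admissible assignment gives a distribution with gap $\Delta$. Its greedy forest plays the bet $(j,\xi_j)$ with $j=\theta(c,\rho)$, which is the best action given the state.*

**Lemma 4.** *Suppose that $9n\lambda^2\le1$, and let $\eta=\min\{1/8,\sqrt{Nnm/(1280T)}\}$. For every player, some admissible assignment gives*

$$R(T)\ge\min\Big\{\frac{\eta T}4,\ \frac{Nm}{2000\lambda^2}\Big\}.$$

### 4.2 Analysis of the regret

**Theorem 1.** *Let $K,M\ge2$ and $D\ge1$. For every design, a player who knows $T$ and $\Delta$ can guarantee $R(T)\lesssim\Phi\Lambda$ on all distributions with gap $\Delta$.*

Our main result is that none of the four terms of $\Phi$ can be improved.

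**Theorem 2.** *Under (1), $R^*\gtrsim\Phi$ for all $T\ge1$ and $L\ge1$. This holds even among distributions for which $\pi^*$ is the best of all policies.*

For long horizons, the logarithm in Theorem 1 is needed as well.

**Theorem 3.** *Under (1), and among the same distributions,*

$$R^*\gtrsim\frac K{\Delta^2}\log\Big(1+\frac{T\Delta^4}K\Big).$$

*Hence $R^*=\Theta(K\log T/\Delta^2)$ when $T\ge(KML/\Delta^4)^2$.*

**Remark 1.** The condition $D\ge2$ cannot be dropped. If $L=D=1$, the greedy stump beats each of the other stumps, of which there are fewer than $MK^2$, by at least $\Delta$. Run EXP4, drawing one stump per round, for $t_1=\lceil128K\log(MK^2)/\Delta^2\rceil$ rounds. Its regret is at most $t_1\Delta/8$. By Markov's inequality, the greedy stump is drawn in a majority of rounds with probability at least $3/4$. Repeating this $O(\log T)$ times and committing to the majority gives regret $O(K\log(KM)\log T/\Delta)$.

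**Remark 2.** With $\tau=1$, Lemma 1 identifies the forest in $O(K\Lambda/\Delta^2)$ rounds. This routine case shows that the factor $2^D$ in the identification lower bound [10, Theorem 4] cannot hold, for the gaps defined in their Theorem 3, when $2^D\gg\Lambda$. We use none of the bounds of [10].

## 5 Computational cost

FROZEN FOREST searches over the variables at heavy nodes, whereas BANDIT FOREST has a cost per round that is linear in $M$. There is a reason for this difference.

In the *$D$-sparse noisy parity problem*, one receives independent samples $(x,b)$ with $x$ uniform in $\{-1,1\}^M$. Either $b$ is an independent uniform sign, or $b$ is the product of $D$ fixed unknown coordinates of $x$, flipped with probability $1/4$. One must tell which case holds, with error probability at most $1/4$ in each. The known algorithms need time $M^{\Omega(D)}$ (see [15]).

**Theorem 4.** *Let $L=1$ with all variables available, $K\ge6$, $2\le D\le M$, $\Delta\le2^{-D-7}$ and $T\ge400$. Suppose that a player has*

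$$R(T)\le2^{-12}\min\{T,\ 4^{-D}\Delta^{-2}\}$$

*on all distributions with gap $\Delta$. Then one run of this player solves the $D$-sparse noisy parity problem from $T$ samples.*

For example, fix $K$ and take $T=M$ and $\Delta=M^{-1/2}$. For each fixed $D$, Theorem 1 gives regret $O(\sqrt T\log T)$. Assume that the exponent of $M$ needed for sparse noisy parities is unbounded in $D$. Then any player running in time polynomial in $(M,T,2^D,1/\Delta)$ has regret $\Omega(T)$ for some fixed $D$ and infinitely many $M$.

## 6 Conclusion

We have determined the minimax regret against the greedy forest, up to one logarithm, jointly in the horizon, the gap, the depth, and the numbers of actions and trees. For the approach of [10], this means that:

- the dependence on $K/\Delta^2$ cannot be improved for long horizons or large forests;
- for intermediate horizons it can be improved, down to the square-root and cube-root terms and no further;
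- these improvements cannot in general be obtained in polynomial time, if sparse noisy parities are hard.

For $L>1$ our lower bound chooses the design, and particular randomizations may be easier. We have not treated $K<16$ in the lower bounds, or an unknown $\Delta$ in the upper bound.

## 7 Appendix

### 7.1 Notations

| Notation | Description |
|---|---|
| $q$ | level of the hidden split |
| $c$, $N$ | block, number of blocks |
| $\rho$, $n$ | deciding team, number of active teams |
| $\theta(c,g)$ | option of team $g$ in block $c$ |
| $\alpha_d$, $\lambda$, $\eta$ | scales of the guides, the probes and the bonus |
| $\mathrm{kl}(a,b)$ | divergence between Bernoulli laws with means $a$ and $b$ |

Besides standard concentration inequalities and Pinsker's inequality, we use the following facts.

- EXP4 on a finite set $\Pi$ has expected regret at most $\sqrt{2TK\log|\Pi|}$ against each member of $\Pi$ [12, Theorem 18.1].
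- For a fixed player and a fixed law of the state, the divergence between two laws of the history is the expected sum of the divergences of the observed rewards (the chain rule).
- $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (the Bretagnolle–Huber inequality, [12, Theorem 14.2]).
- $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### 7.2 Lemma 1

*Proof.* The nodes at a given depth of a tree are disjoint, so at most $1/\tau$ of them are heavy. None is heavy if $\tau=1$. A candidate tree is therefore determined, from the root down, by at most $(D+1)/\tau$ successive choices, each among at most $\max(K,M)$ possibilities. This bounds $|\Pi|$.

Let $C$ be a node or a leaf of a true greedy tree. These sets are not random, and there are at most $L2^{D+1}\le2L/\Delta$ of them.

If $\mathbb P(C)>2\tau$, Chernoff's bound shows that $C$ is heavy except with probability $e^{-t_0\tau/4}\le e^{-3\Lambda}$.

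If $\mathbb P(C)\le2\tau$, take any fixed $C'\subseteq C$. The estimate $\hat w_k(C')$ is an average of independent variables in $[0,K]$, with mean $w_k(C')$ and variance at most $2K\tau$. Since $\tau\ge\Delta$, Bernstein's inequality gives

$$\mathbb P\big(|\hat w_k(C')-w_k(C')|\ge\Delta/4\big)\le2\exp\Big(-\frac{t_0\Delta^2/16}{4K\tau+K\Delta/6}\Big)\le2e^{-3\Lambda}.$$

The choice at $C$ involves at most $2MK$ estimates. If all their errors are below $\Delta/4$, every score has error below $\Delta/2$, and the empirical choice is the true one.

Thus each true node is heavy or correctly decided, except with total probability

$$\frac{8LMK}{\Delta}e^{-3\Lambda}=\frac{8e^{-2\Lambda}}T\le\frac1T.$$

On this event $\pi^*\in\Pi$. ∎

### 7.3 Lemma 2

*Proof.* Fix a tree $\ell$ in team $g$, and write $s_j=\xi_jf_\ell$ and $j^*=\theta(c,g)$. The signs $z,u,s$ are independent, uniform, and independent of $(\rho,\iota)$.

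We show by induction that a node of depth $d$ fixes exactly the first $d$ entries of the list (2) for the option $j^*$. This statement is meaningful: the first $q-1$ entries do not depend on the option, and they determine $c$. Such a node has probability $2^{-d}$.

Consider a node of depth $d<D$. Call $x_{\ell,j^*,d+1}$ the *right* variable, and call all other available variables *wrong*. Call a sign *free* if the node does not fix it.

**Means at the node.** A guide has conditional mean at most $\frac12+\alpha_d+\alpha_{d-2}+\dots\le\frac12+\frac43\alpha_d$.

The mean of the bet $(j,\sigma)$ given the state is at most $\mathbf 1\{\sigma=s_jf_\ell\}$. This indicator has conditional mean $\frac12$.

Since the sine is odd, a probe has conditional mean $\frac12$ unless $d\ge q$ and its sum contains $u_{g,j^*}$. In that case, if the sum has $h$ terms, the mean is

$$\tfrac12+\sigma u_{g,j^*}\gamma,\qquad\gamma=\tfrac1{16}\sin\lambda\,\cos^{h-1}\lambda.$$

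From $\sin\lambda\ge\lambda(1-\lambda^2/2)$, $\cos\lambda\ge1-\lambda^2/2$ and $h\lambda^2\le1/3$, we obtain

$$\tfrac56\alpha_q\le\gamma\le\alpha_q.\tag{3}$$

So every action has conditional mean at most $\frac12+\frac43\alpha_d$.

**Wrong variables.** We claim that these bounds still hold after conditioning on a wrong variable. Every variable is a product of signs. If it has a free factor on which a function does not depend, then conditioning on it leaves the mean of that function unchanged. There are two cases.

(a) The variable is a padding variable, or it is $x_{\ell,j,d'}$ with $d\ge q-1$, $d'\ge q$ and $j\ne j^*$. It has a free factor, namely itself or $u_{g,j}$, on which no mean reward depends at this node.

(b) The variable is $x_{\ell,j,d'}$ with $d'\ge d+2$, where $j=j^*$ if $d\ge q-1$. It has at least two free factors. Each term of a guide, and each indicator $\mathbf 1\{\sigma=s_{j'}f_\ell\}$, depends on only one of the signs $z,u,s$. Their means are therefore unchanged. The probes depend only on $(c,u)$:

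- If $d'<q$, the conditioning involves only $z$, and their means remain $\frac12$.
- If $d'\ge q$ and $d\le q-2$, then $z_{q-1}$ is a free factor outside $(c,u)$.
- If $d\ge q-1$, then entry $d+2$ of the list is a free factor outside $(c,u)$.

This proves the claim. Every wrong variable has score at most $2^{-d}(\frac12+\frac43\alpha_d)$.

**The right variable.** It reveals entry $d+1$ of the list. We bound from below the average, over the two children, of the best conditional mean.

- If $d+1=q$, a probe gives at least $\frac12+\frac56\alpha_q=\frac12+\frac53\alpha_d$, by (3).
- If $d+1\notin\{q,D\}$, the two guides of the parity of $d+1$ have means $\frac12\pm(a+\alpha_{d+1}z_{d+1})$, where $a$ is fixed by the node. The better one gives on average at least $\frac12+\alpha_{d+1}=\frac12+2\alpha_d$.
- If $d+1=D$, the bet $(j^*,s_{j^*})$ gives at least $\frac34\cdot\frac56=\frac58\ge\frac12+2\alpha_d$.

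The right variable thus leads by at least $2^{-d}\alpha_d/3=\Delta$, which completes the induction.

**Leaves.** The bet $(j^*,s_{j^*})$ has conditional mean at least $5/8$. The opposite bet has mean at most $1/6$, the other bets at most $1/2$, and the guides and probes at most $9/16$. The lead is at least $2^{-D}/16\ge\Delta$. ∎

### 7.4 Lemma 3

*Proof.* The case $n=1$ is immediate from Lemma 2, so let $n\ge2$. Each $S_j$ has at most two terms per group and one spare term. This makes at most $2G+1\le3n\le1/(3\lambda^2)$ terms, so Lemma 2 applies.

An active or filler team with option $j$ gives 10 votes to $(j,\xi_j)$ and 2 votes to $(j,-\xi_j)$. The only exception is team $\rho$, which gives 12 votes to $(j,\xi_j)$.

Each option is held by at most $G$ such teams, one per group. An option held by an active team is held by exactly $G$ of them. This is clear if $G=1$, and the fillers ensure it if $G\ge2$. For some integer $v$, the spare teams add $v$ or $v+1$ votes to each bet $(j,\xi_j)$ with $j\le m$.

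The bet of team $\rho$ therefore receives at least $10G+v+2$ votes, and every other action receives at most $10G+v+1$. Its mean $\frac34+\eta$ is the largest in Table 3. ∎

### 7.5 Lemma 4

*Proof.* We reveal the whole state to the player, which can only help it, and we draw $\theta$ uniformly among admissible assignments. A *hit* is a round in which the player chooses a bet with option $\theta(c_t,\rho_t)$. By Lemma 3, given the state:

- every action has nonnegative regret;
- every action that is not a hit has regret at least $\eta$;
- every probe has regret at least $3/16$.

**Limiting the probes.** Let $B=\lfloor m/(20\lambda^2)\rfloor$. Since $\lambda\le3/16$ and $m\ge2$, we have $B\ge m/(40\lambda^2)$. Fix a block $c$. The *stopped player* follows the given player until it has played $B$ probes in block $c$, and then plays a fixed guide forever.

**One hidden option.** Fix an active team $r$. Condition on the options of all pairs (block, active team) other than $(c,r)$. Then $\theta(c,r)$ is uniform on the set $F$ of options in $\{1,\dots,m\}$ that no other active team of its group holds in block $c$. We have

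$$|F|\ge\lfloor m/2\rfloor+1\ge\max(2,m/2).$$

For $j\in F$, let $P_j$ be the law of the history of the stopped player when $\theta(c,r)=j$. Let $P_0$ be its law when team $r$ has no option in block $c$. Precisely, in this block the team contributes to no sum, there is no bonus when $\rho=r$, and each filler $j\in F$ of its group has option $j$. We do not need this last environment to have a gap.

The environments of $P_0$ and $P_j$ differ in two ways.

- In block $c$, the sum $S_j$ gains the term of team $r$, and at most one filler term is replaced. So $S_j$ changes by at most 3, and the means of the probes $(j,\pm1)$ change by at most $3\lambda/16$. The divergence is at most $\lambda^2/7$ per play.
- When $(c_t,\rho_t)=(c,r)$, the bet $(j,\xi_j)$ gains $\eta$. The divergence is at most $10\eta^2$ per play.

The stopped player plays at most $B$ probes in block $c$. The expected number of rounds with $(c_t,\rho_t)=(c,r)$ is $T/(Nn)$. Each play contributes to at most one $j$, so

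$$\frac1{|F|}\sum_{j\in F}\mathrm{KL}(P_0,P_j)\le\frac2m\Big(\frac{B\lambda^2}7+\frac{10\eta^2T}{Nn}\Big)\le\frac2m\Big(\frac m{140}+\frac m{128}\Big)\le\frac1{32}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_j$ is at most $1/8$.

Let $\psi_{t,j}$ be the probability that the stopped player chooses a bet with option $j$ at round $t$, given the past and given $(c_t,\rho_t)=(c,r)$. It is the same function of the past in all these environments, and $\sum_j\psi_{t,j}\le1$. Hence

$$\frac1{|F|}\sum_{j\in F}\mathbb E_j\psi_{t,j}\le\frac1{|F|}+\frac18\le\frac58.$$

Now average over the other options and over $r$. Given $c_t=c$, the stopped player hits at round $t$ with probability at most $5/8$.

**Back to the given player.** Let $Q_c$ be its number of probes in block $c$, and let $Q=\sum_cQ_c$. The two players agree at round $t$ unless $B$ probes were played in block $c$ before that round. This event is independent of $c_t$ and has probability at most $\mathbb EQ_c/B$. Summing over blocks and rounds, the expected number of hits is at most

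$$T\Big(\frac58+\frac{\mathbb EQ}{NB}\Big).$$

If $\mathbb EQ\le NB/8$, at least $T/4$ rounds are not hits in expectation, and the average regret is at least $\eta T/4$. Otherwise the average regret is at least $\frac3{16}\cdot\frac{NB}8\ge Nm/(2000\lambda^2)$. Some assignment attains the average. ∎

### 7.6 Theorem 1

*Proof.* We choose the player according to the term that attains the minimum in $\Phi$. If $\Phi=T$, any player will do.

If $\Phi=\sqrt{2^DLKT}$, run EXP4 on all forests that respect the design. The logarithm of their number is at most $2^DL\log(KM)$, which gives the bound.

In the two remaining cases, run FROZEN FOREST with $\tau=\Phi\Delta^2/K\le1$. Then $t_0\lesssim\Phi\Lambda$. Provided that $\tau\ge\Delta$, Lemma 1 and conditioning on the first $t_0$ rounds give

$$R(T)\le t_0+1+\sqrt{2TK\log|\Pi|}.$$

If $\Phi=K/\Delta^2$, then $\tau=1$ and the last term vanishes.

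Finally, let $\Phi=(LK^2T/\Delta^2)^{1/3}$. The inequality $\Phi\le T$ gives $T\Delta\ge K$. Hence $\tau^3=LT\Delta^4/K\ge\Delta^3$, as required. We also have $LKT/\tau=\Phi^2$, and $D+1\lesssim\Lambda$ because $2^D\le1/\Delta$. The last term is therefore at most $\Phi\sqrt{2(D+1)\log(KM)}\lesssim\Phi\Lambda$. ∎

### 7.7 Theorem 2

*Proof.* As $q$ varies, $N$ ranges over all powers of two from $1$ to $2^{\max(D-3,0)}$. Since $K/(\Phi\Delta^2)\ge1$, we can choose $q$ so that $N$ is the largest of these powers not exceeding $K/(\Phi\Delta^2)$. Then

$$\frac K{N\Delta^2}\ge\Phi,\qquad N\ge\frac18\min\Big\{2^D,\frac K{\Phi\Delta^2}\Big\}.\tag{4}$$

Choose

$$n=\max\Big\{1,\ \Big\lfloor\min\Big(\frac L{60},\frac1{9\lambda^2}\Big)\Big\rfloor\Big\}.$$

Either $n=1$ or $2\le n\le L/60$. In both cases $9n\lambda^2\le1$, because $\lambda\le3/16$. Using $\lambda\le192N\Delta$ and $m\ge K/11$, Lemmas 3 and 4 give

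$$R^*\gtrsim\min\Big\{T,\ \sqrt{NnKT},\ \frac K{N\Delta^2}\Big\},\qquad n\gtrsim\min\Big\{L,\frac1{N^2\Delta^2}\Big\}.$$

The first and third terms of the bound on $R^*$ are at least $\Phi$. For the second, (4) and the definition of $\Phi$ give

$$NnKT\gtrsim\min\Big\{2^DLKT,\ \frac{LK^2T}{\Phi\Delta^2},\ T\cdot\frac K{N\Delta^2}\Big\}\ge\Phi^2.$$

By Lemma 3, $\pi^*$ is the best of all policies for each distribution used. ∎

### 7.8 Theorem 3

*Proof.* Use the state, variables and guides of Section 3.3 with $q=1$, a single team and $f_\ell=1$. Write $u_j$ for $u_{1,j}$. Replace the means of the probes and bets by

$$\tfrac12+\sigma\gamma_ju_j\qquad\text{and}\qquad\mathbf 1\{\sigma=\xi_j\}\big(\tfrac34+\eta_j\big).$$

In environment 1, $(\gamma_1,\eta_1)=(\Delta,\Delta^2)$ and all other parameters vanish. For $2\le j\le m$, environment $j$ has in addition $(\gamma_j,\eta_j)=(2\Delta,2\Delta^2)$.

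**The gap.** At the root, the variable $x_{\ell,i,1}=u_i$ has score $\frac12+\gamma_i$ for $i\le m$, and every other variable has score $\frac12$. In environment $j\in\{1,\dots,m\}$, the root therefore splits on $u_j$ with lead $\Delta$.

At depth $d\ge1$, all probes have means at most $\frac12+2\Delta\le\frac12+\frac43\alpha_d$ in every state. This upper bound is all that the proof of Lemma 2 needs from the probes below level $q$. Its treatment of the guides and bets is unchanged. So environment $j$ has gap $\Delta$, and its forest plays the best action $(j,\xi_j)$.

**The regret.** Reveal the state, and let $R$ be the largest regret of the player in these $m$ environments. Let $P_j$ be the law of the history in environment $j$. Let $Q_j$ and $H_j$ count the probes and the bets with index $j$. Then

$$\mathrm{KL}(P_1,P_j)\le17\Delta^2\,\mathbb E_1Q_j+40\Delta^4\,\mathbb E_1H_j,\qquad R\ge\sum_{j=2}^m\Big(\tfrac3{16}\mathbb E_1Q_j+\Delta^2\,\mathbb E_1H_j\Big).$$

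Hence some $j\ge2$ has $\mathrm{KL}(P_1,P_j)\le\kappa$, where $\kappa=91\Delta^2R/(m-1)$.

Let $E$ be the event that the bet $(1,\xi_1)$ is played in at least half of the rounds. The regret is at least $\frac12\Delta^2T\,P_1(E^c)$ in environment 1, and at least $\frac12\Delta^2T\,P_j(E)$ in environment $j$. The Bretagnolle–Huber inequality gives $R\ge\frac18\Delta^2Te^{-\kappa}$, so $\kappa e^\kappa\ge T\Delta^4/K$. Since $e^{2\kappa}\ge1+\kappa e^\kappa$, we obtain

$$R\ge\frac{m-1}{182\,\Delta^2}\log\Big(1+\frac{T\Delta^4}K\Big),$$

and $m-1\ge K/22$.

If $T\ge(KML/\Delta^4)^2$, then $T\Delta^4/K\ge\sqrt T$ and $\Lambda\le2\log T$. Theorem 1 then gives the matching upper bound. ∎

### 7.9 Theorem 4

*Proof.* Let $i_1,\dots,i_D$ be the coordinates of the parity, and put $z_d=x_{i_1}\cdots x_{i_d}$. Consider the bandit problem with uniform contexts and the following actions:

- four guides, with Bernoulli rewards of means $\frac12+\sigma\sum_{1\le d<D,\ d\equiv p \pmod 2}\alpha_dz_d$;
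- two bets $\sigma=\pm1$, with rewards $\mathbf 1\{b=\sigma\}$, where $b$ is the noisy label;
- $K-6$ actions with reward zero.

**The gap.** Consider the node that fixes $x_{i_1},\dots,x_{i_d}$, with $d<D$. Any variable other than $x_{i_{d+1}}$ leaves $z_{d+1},\dots,z_D$ centered, so its score is at most $2^{-d}(\frac12+\frac43\alpha_d)$. As in Lemma 2, the score of $x_{i_{d+1}}$ is at least $2^{-d}(\frac12+2\alpha_d)$. At a leaf, the bet $z_D$ has mean $3/4$, and every other action has mean at most $9/16$ in every context. The distribution therefore has gap $\Delta$.

Let $V$ count the rounds in which the bet $z_D$ is not played. Then $\mathbb EV\le\frac{16}3R(T)$, so $\mathbb P(V\ge T/12)\le1/64$. When $V<T/12$, the conditional means of the collected rewards sum to at least $11T/16$. By the Azuma–Hoeffding inequality, the total reward is at least $5T/8$ with probability at least $1-1/64-e^{-T/128}\ge0.94$.

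**The test.** Feed the contexts of the parity samples to the player. Answer bets using the labels, answer guides with fair coins, and answer the other actions with zero. Report a parity if the total reward is at least $5T/8$.

If the labels are independent of the contexts, every action has conditional mean at most $\frac12$. The test then errs with probability at most $e^{-T/32}<1/4$.

If there is a parity, the simulation differs from the bandit problem above only in the guides. Their true means are within $2^{D+1}\Delta$ of $\frac12$. The divergence from the true history to the simulated one is at most

$$16\cdot4^D\Delta^2\,\mathbb EV\le\frac1{48}.$$

The total variation distance is thus below $0.11$, and the test reports a parity with probability at least $0.83$. ∎
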